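\documentclass[12pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}

\newcommand{\Q}{\mathcal Q}
\newcommand{\Nc}{\mathcal N}
\newcommand{\J}{\mathcal J}
\newcommand{\E}{\mathcal E}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\mathrm d}
\newcommand{\kl}{\mathrm k}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{A Fermionic Entropy Power Inequality\\ for Arbitrary Even States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove the entropy power inequality for the fermionic beam splitter, for every transmissivity and every pair of independent even states on $n$ modes. This removes the Gaussian assumption from the inequality of Aza and Barbosa. Moreover, the number $n$ in the exponent can be lowered to $\min\{n,2D\}$, where $D$ is the larger of the relative entropies of the two inputs with respect to the tracial state. The factor $2$ is optimal.

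\medskip
\noindent\textbf{Keywords:} Entropy Power, Fermionic Convolution, Clifford Algebras, Fisher Information.

\medskip
\noindent\textbf{AMS Subject Classification:} 81P45, 94A17, 46L57
\end{abstract}

\tableofcontents

\begin{notation}
On a matrix algebra, $\one$ is the unit, $\tr$ is the \emph{normalized} trace and $|X|^2\doteq X^*X$. A \emph{density} is an element $\rho\geq0$ with $\tr\rho=1$. It is \emph{faithful} if it is invertible. We use three scalar functions:
\[
\kl(p\Vert q)\doteq p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q},\qquad
\phi(x)\doteq\int_0^x\artanh u\,\dd u,\qquad
g(s)\doteq-s-\ln(1-s).
\]
\end{notation}

\section{Introduction}

Shannon's entropy power inequality (EPI) bounds the entropy of a sum of independent random vectors from below by the entropies of the summands \cite{Sh}. The proof of Stam and Blachman \cite{St,Bl} has three ingredients: de Bruijn's identity, an inequality for the Fisher information, and the growth of the entropy along the heat flow.

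In quantum optics the sum is replaced by a beam splitter of transmissivity $\lambda\in[0,1]$. For independent bosonic inputs $\rho,\sigma$ on $n$ modes, the von Neumann entropy of the output $\rho\boxplus_\lambda\sigma$ obeys
\begin{equation}\label{eq:epi}
\e^{S(\rho\boxplus_\lambda\sigma)/n}\geq\lambda\,\e^{S(\rho)/n}+(1-\lambda)\,\e^{S(\sigma)/n}.
\end{equation}
This is due to K\"onig and Smith for $\lambda=1/2$ \cite{KS}, and to De Palma, Mari and Giovannetti in general \cite{DMG}. The sharp bosonic statement is the entropy photon--number inequality conjectured in \cite{GES}. A recent preprint proves it for finite--energy inputs \cite{OAI}.

For fermions, Aza and Barbosa \cite[Theorem 1]{AB} stated \eqref{eq:epi} for two \emph{Gaussian} inputs. The convolution of general even states was later studied by Lyu and Bu \cite{LB} and by Coffman, Smith and Gao \cite{CSG}. In particular, balanced self--convolution does not lower the entropy \cite[Theorem 5]{LB}. That is an instance of the linear inequality $S(\rho\boxplus_\lambda\sigma)\geq\lambda S(\rho)+(1-\lambda)S(\sigma)$, which is weaker than \eqref{eq:epi}. We know of no earlier proof of \eqref{eq:epi} for arbitrary even fermionic inputs.

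Two obstacles separate the fermionic problem from the bosonic one. First, $S\leq n\ln2$. The linear growth of the entropy power along the diffusion, which closes the bosonic proof and is also invoked in \cite{AB}, is therefore not available. Second, \eqref{eq:epi} can fail when one input is not even (Proposition \ref{prop:opt}), so a proof has to exploit parity.

Our main result, Theorem \ref{thm:main}, proves \eqref{eq:epi} for all independent even states, with arbitrary entanglement inside each input. Writing $D\doteq n\ln2-S$, it also allows $n$ to be replaced by
\[
\min\bigl\{n,\;2\max\{D(\rho),D(\sigma)\}\bigr\},
\]
and the factor $2$ cannot be lowered. This strengthens \eqref{eq:epi}, even for Gaussian inputs, whenever both entropies exceed $(\ln2-\frac12)n$. No result of \cite{AB} is used. We do not obtain the exact minimum of the output entropy at given input entropies; see Remark \ref{rem:open}.

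The proof has two parts. In the first, we add noise to the two inputs at different rates \emph{while changing the transmissivity}. A Stam inequality adapted to this motion reduces the EPI to the one--input estimate $D(P_s\rho)\leq n\,g(s)$ for the fermionic Mehler semigroup $P_s$. In the second part we prove this estimate. Here parity enters through the cancellation of the leading term in the anticommutator of two odd operators. The use of that cancellation goes back to Bell \cite{Be}, and Christiansen applied it to reduced density matrices \cite{Ch}.

The paper is arranged as follows:
\begin{itemize}
\item Section \ref{sec:frame} recalls the calculus on Clifford algebras and defines the beam splitter.
\item Section \ref{sec:main} states Theorem \ref{thm:main}, deduces it from Lemmata \ref{lem:path} and \ref{lem:profile}, and discusses its optimality.
\item Section \ref{sec:tech} proves the lemmata.
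\item Appendix \ref{app} states the two standard matrix inequalities that we quote.
\end{itemize}

\section{Mathematical Framework}\label{sec:frame}

\subsection{Clifford algebras}

A system of $n$ fermionic modes is described by the algebra $\Q\cong\mathrm{Mat}(2^n,\mathbb C)$ generated by self--adjoint elements $R_1,\dots,R_{2n}$ with $R_jR_k+R_kR_j=2\delta_{jk}\one$. For $I\subset\{1,\dots,2n\}$, let $R_I$ be the product of the $R_j$, $j\in I$, in increasing order. These monomials are unitary, form an orthonormal basis for $\tr(X^*Y)$, and satisfy
\begin{equation}\label{eq:comm}
R_IR_K=(-1)^{|I||K|-|I\cap K|}R_KR_I,\qquad R_I^*=(-1)^{|I|(|I|-1)/2}R_I .
\end{equation}
The parity automorphism is $\chi(R_I)\doteq(-1)^{|I|}R_I$. An element $X$ is \emph{even} if $\chi(X)=X$ and \emph{odd} if $\chi(X)=-X$.

We use the standard calculus on $\Q$; see \cite{CM}. The maps $\nabla_jX\doteq\frac12(R_jX-\chi(X)R_j)$ satisfy
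\begin{equation}\label{eq:leibniz}
\nabla_j(XY)=(\nabla_jX)Y+\chi(X)\nabla_jY .
\end{equation}
One has $\nabla_jR_I=R_jR_I$ if $j\in I$, and $\nabla_jR_I=0$ otherwise. For even $X$, the element $\nabla_jX=\frac12[R_j,X]$ is odd. The number operator $\Nc\doteq\sum_j\nabla_j^*\nabla_j$ acts by $\Nc R_I=|I|R_I$. We parametrize the Mehler semigroup as
\[
P_sR_I\doteq s^{|I|/2}R_I,\qquad s\in[0,1].
\]
Each $P_s$ preserves adjoints and parity, and
\begin{equation}\label{eq:mehler}
P_sP_t=P_{st},\qquad\tr\bigl((P_sX)Y\bigr)=\tr(X\,P_sY),\qquad\nabla_jP_s=\sqrt s\,P_s\nabla_j .
\end{equation}
Finally, the Grassmann product is the associative bilinear product on $\Q$ with $R_I\wedge R_K\doteq R_IR_K$ if $I\cap K=\emptyset$, and $R_I\wedge R_K\doteq0$ otherwise. It is commutative on even elements, and $P_s(X\wedge Y)=P_sX\wedge P_sY$.

\subsection{Even states and the beam splitter}

We identify a state with its density. Even densities are those allowed by parity superselection, and they include all quasi--free (Gaussian) states.

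Let $\Q^{(2)}$ be the Clifford algebra with $4n$ generators $R_j^A,R_j^B$. For $\lambda\in[0,1]$,
\[
\iota_\lambda(R_j)\doteq\sqrt\lambda\,R_j^A+\sqrt{1-\lambda}\,R_j^B
\]
defines a unital $^*$--homomorphism $\Q\to\Q^{(2)}$ which preserves trace and parity. Put $X^A\doteq\iota_1(X)$ and $X^B\doteq\iota_0(X)$. Then $\tr(X^AY^B)=\tr X\,\tr Y$. For even densities $\rho,\sigma$, the factors $\rho^A$ and $\sigma^B$ commute, and $\rho^A\sigma^B$ is the density of the product state.

\begin{definition}
The beam--splitter output of two even densities $\rho,\sigma$ is the even density $\rho\boxplus_\lambda\sigma$ determined by
\[
\tr\bigl((\rho\boxplus_\lambda\sigma)W\bigr)=\tr\bigl(\rho^A\sigma^B\iota_\lambda(W)\bigr),\qquad W\in\Q .
\]
\end{definition}

This is the channel of \cite{AB,LB}, since $\iota_\lambda(W)=UW^AU^*$ for $U=\exp(\frac\theta2\sum_jR_j^BR_j^A)$ and $\theta=\arccos\sqrt\lambda$. Expanding $\iota_\lambda(R_K)$ in the orthonormal basis $R_I^AR_J^B$ gives
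\begin{equation}\label{eq:conv}
\tr\bigl(X^AY^B\iota_\lambda(W)\bigr)=\tr\bigl((P_\lambda X\wedge P_{1-\lambda}Y)W\bigr),\qquad X,Y,W\in\Q .
\end{equation}
Hence $\rho\boxplus_\lambda\sigma=P_\lambda\rho\wedge P_{1-\lambda}\sigma$, which is the convolution theorem of \cite[Eq.~(7)]{CSG}. In particular $\rho\boxplus_\lambda\sigma=\sigma\boxplus_{1-\lambda}\rho$, and $P_s\rho=\rho\boxplus_s\one$ is an even density. By the definition, faithful inputs give a faithful output.

\section{Main results}\label{sec:main}

For a density $\rho\in\Q$ and $\nu>0$ set
\[
D(\rho)\doteq\tr(\rho\ln\rho)\in[0,n\ln2],\qquad S(\rho)\doteq n\ln2-D(\rho),\qquad\E_\nu(\rho)\doteq\e^{S(\rho)/\nu}.
\]
Thus $S(\rho)$ is the usual von Neumann entropy of $2^{-n}\rho$. Adding a constant to $S$ does not affect the following inequality.

\begin{theorem}[Fermionic entropy power inequality]\label{thm:main}
Let $\rho,\sigma$ be even densities on $n$ modes and let $\lambda\in[0,1]$. If $\nu>0$ satisfies
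\[
\nu\geq\min\bigl\{n,\;2\max\{D(\rho),D(\sigma)\}\bigr\},
\]
then
\begin{equation}\label{eq:main}
\E_\nu(\rho\boxplus_\lambda\sigma)\geq\lambda\,\E_\nu(\rho)+(1-\lambda)\,\E_\nu(\sigma).
\end{equation}
In particular, \eqref{eq:epi} holds for all even $\rho$ and $\sigma$.
\end{theorem}

\begin{proof}
The cases $\lambda\in\{0,1\}$ are trivial. Since $D$ is convex, replacing $\rho$ by $(1-\varepsilon)\rho+\varepsilon\one$ does not increase $D(\rho)$, and likewise for $\sigma$. By continuity we may therefore assume that both densities are faithful. By symmetry we may assume that $D(\rho)\geq D(\sigma)$.

Lemma \ref{lem:profile} gives $D(P_s\rho)\leq\nu g(s)$ for $s\in[0,1)$. Lemma \ref{lem:path} then gives
\[
D(\rho\boxplus_\lambda\sigma)\leq\kappa D(\rho)+(1-\kappa)D(\sigma)+\nu\,\kl(\kappa\Vert\lambda),\qquad0<\kappa\leq\lambda .
\]
Let $z\doteq\lambda\e^{-D(\rho)/\nu}+(1-\lambda)\e^{-D(\sigma)/\nu}$ and $\kappa\doteq\lambda\e^{-D(\rho)/\nu}/z$. Then $\kappa\leq\lambda$, and the right--hand side equals $-\nu\ln z$. This is \eqref{eq:main}.
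\end{proof}

By the monotonicity of power means, \eqref{eq:main} becomes stronger as $\nu$ decreases. The linear inequality is the limit $\nu\to\infty$.

\begin{corollary}
\begin{enumerate}
\item Let $\rho_1,\dots,\rho_k$ be even densities on $n$ modes, let $(\lambda_i)$ be a probability vector, and let $\nu>0$ satisfy $\nu\geq\min\{n,2\max_iD(\rho_i)\}$. Then
\[
\E_\nu(P_{\lambda_1}\rho_1\wedge\dots\wedge P_{\lambda_k}\rho_k)\geq\sum_i\lambda_i\E_\nu(\rho_i).
\]
\item Fix an even environment $\sigma$ on $n$ modes. For any number of independent uses of the channel $\rho\mapsto\rho\boxplus_\lambda\sigma$, and any ensemble of even inputs, the Holevo quantity per mode is at most
\[
\ln2-\ln\bigl(\lambda+(1-\lambda)\e^{S(\sigma)/n}\bigr).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Inequality \eqref{eq:main} implies $D(\rho\boxplus_\lambda\sigma)\leq\max\{D(\rho),D(\sigma)\}$, so it can be iterated with the same $\nu$. This proves Part 1. For $k$ uses, apply \eqref{eq:epi} on $kn$ modes with the environment $\sigma^{\otimes k}$. Every output has entropy at least $kn\ln(\lambda+(1-\lambda)\e^{S(\sigma)/n})$, while the average output has entropy at most $kn\ln2$.
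\end{proof}

\begin{proposition}[Optimality]\label{prop:opt}
\begin{enumerate}
\item For every $n$, Theorem \ref{thm:main} becomes false if the factor $2$ is replaced by any $c\in(0,2)$, even for Gaussian inputs.
\item Inequality \eqref{eq:epi} can fail if only $\sigma$ is even.
\end{enumerate}
\end{proposition}

\begin{proof}
The Gaussian densities $\rho_x\doteq\one+\mathrm ixR_1R_2$, $x\in[0,1)$, satisfy $D(\rho_x)=\phi(x)$ and $\rho_x\boxplus_\lambda\rho_y=\rho_{\lambda x+(1-\lambda)y}$. Fix $x>0$, and suppose that \eqref{eq:main} holds with $\nu=c\,\phi(x)$ and $\lambda=1/2$ for all $y\in[0,x]$. Letting $y\to x$ gives $(\e^{-\phi/\nu})''(x)\leq0$, that is,
\[
c\,\phi(x)\geq\phi'(x)^2/\phi''(x)=(1-x^2)\artanh^2x .
\]
Since $\phi(x)=x^2/2+x^4/12+O(x^6)$, the limit $x\to0$ forces $c\geq2$.

For Part 2 take $n=1$, $\rho=\one+xR_1$, $\sigma=\one$ and $0<\lambda<1$. The output is $\one+\sqrt\lambda\,xR_1$. For small $x>0$,
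\[
\e^{-\phi(\sqrt\lambda x)}-\lambda\e^{-\phi(x)}-(1-\lambda)=-\tfrac1{24}\lambda(1-\lambda)x^4+O(x^6)<0 .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:open}
We do not claim that the entry $n$ in the minimum is optimal. The computation above, for $n$--fold products of one--mode states at $x=4/5$, shows only that it cannot be lowered to $0.43\,n$. The analogue of the entropy photon--number inequality would say that
\[
\phi^{-1}\bigl(D(\rho\boxplus_\lambda\sigma)/n\bigr)\leq\lambda\,\phi^{-1}\bigl(D(\rho)/n\bigr)+(1-\lambda)\,\phi^{-1}\bigl(D(\sigma)/n\bigr).
\]
We neither prove nor use this statement.
\end{remark}

\section{Technical results}\label{sec:tech}

Throughout this section $\rho$ and $\sigma$ are \emph{faithful even} densities. Define
\[
D_\rho(s)\doteq D(P_s\rho),\qquad\D(a,b)\doteq D(P_a\rho\wedge P_b\sigma).
\]
By evenness, $P_a\rho\wedge P_b\sigma$ is a polynomial in $(a,b)$. It is a faithful density on the triangle $a,b\geq0$, $a+b\leq1$, because it equals $\one$ at the origin and $P_{a+b}(\rho\boxplus_{a/(a+b)}\sigma)$ elsewhere. Hence $\D$ is smooth on the closed triangle. Also $\D(a,0)=D_\rho(a)$ and $D_\rho(0)=0$.

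The \emph{Fisher information} is
\[
\J(\rho)\doteq\tfrac12\tr\bigl((\Nc\rho)\ln\rho\bigr)=\tfrac12\sum_j\tr\bigl((\nabla_j\rho)^*\nabla_j\ln\rho\bigr).
\]
Since $s\,\partial_sP_s\rho=\frac12\Nc P_s\rho$ is traceless, we have de Bruijn's identity
\begin{equation}\label{eq:debruijn}
sD_\rho'(s)=\J(P_s\rho).
\end{equation}

\subsection{Beam splitters of varying transmissivity}

The first lemma adapts the Blachman--Stam comparison of score functions \cite{St,Bl}; see \cite{KS,BM} for bosonic versions. What matters here is that it treats the two partial derivatives of $\D$ separately.

\begin{lemma}[Stam inequality]\label{lem:stam}
Let $a,b>0$ and $s,t\in(0,1]$ satisfy $a/s+b/t=1$. For all $\xi,\zeta\in\mathbb R$,
\begin{equation}\label{eq:stam}
(2\xi-1)\,a\,\partial_a\D(a,b)+(2\zeta-1)\,b\,\partial_b\D(a,b)\leq\xi^2a\,D_\rho'(s)+\zeta^2b\,D_\sigma'(t).
\end{equation}
In particular, $D_\rho$ is convex on $[0,1]$.
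\end{lemma}

\begin{proof}
Replacing $(\rho,\sigma,a,b,s,t)$ by $(P_s\rho,P_t\sigma,a/s,b/t,1,1)$ changes neither side of \eqref{eq:stam}. So assume that $s=t=1$ and $a+b=1$. Write $\iota\doteq\iota_a$, $\Omega\doteq\rho^A\sigma^B$ and $\omega\doteq\rho\boxplus_a\sigma$. Let $\nabla_j^A,\nabla_j^B$ be the derivatives on $\Q^{(2)}$, and put
\[
X_j\doteq\nabla_j^A\ln\Omega=(\nabla_j\ln\rho)^A,\qquad Y_j\doteq\nabla_j^B\ln\Omega=(\nabla_j\ln\sigma)^B,\qquad Z_j\doteq\iota(\nabla_j\ln\omega).
\]
We use the inner product $\langle\cdot,\cdot\rangle_\Omega$ of Appendix \ref{app}. By \eqref{eq:duhamel},
\[
\langle X_j,W\rangle_\Omega=\tr\bigl((\nabla_j^A\Omega)^*W\bigr),\qquad\text{where}\quad\nabla_j^A\Omega=(\nabla_j\rho)^A\sigma^B,
\]
and similarly for $Y_j$. Odd elements are traceless, so
\begin{equation}\label{eq:s1}
\sum_j\Vert X_j\Vert_\Omega^2=2D_\rho'(1),\qquad\sum_j\Vert Y_j\Vert_\Omega^2=2D_\sigma'(1),\qquad\langle X_j,Y_j\rangle_\Omega=0 .
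\end{equation}
The identity $\nabla_j^A\circ\iota=\sqrt a\,\iota\circ\nabla_j$ holds on generators, hence on $\Q$ by \eqref{eq:leibniz}. Together with \eqref{eq:conv} it gives
\begin{align}
\sqrt a\sum_j\langle X_j,Z_j\rangle_\Omega
&=\sum_j\tr\bigl((\nabla_j^A\Omega)^*\nabla_j^A\iota(\ln\omega)\bigr)
=\tr\bigl((\Nc\rho)^A\sigma^B\iota(\ln\omega)\bigr)\label{eq:s2}\\
&=\tr\bigl((P_a\Nc\rho\wedge P_b\sigma)\ln\omega\bigr)=2a\,\partial_a\D .\nonumber
\end{align}
In the same way $\sqrt b\sum_j\langle Y_j,Z_j\rangle_\Omega=2b\,\partial_b\D$.

By definition, $\iota(\omega)$ is the orthogonal projection of $\Omega$ onto the subalgebra $\iota(\Q)$. Hence \eqref{eq:lieb} yields
\begin{equation}\label{eq:s3}
\sum_j\Vert Z_j\Vert_\Omega^2\leq\sum_j\Vert\nabla_j\ln\omega\Vert_\omega^2=2\J(\omega)=2\bigl(a\,\partial_a\D+b\,\partial_b\D\bigr).
\end{equation}
The last equality follows from $D_\omega(r)=\D(ra,rb)$ and \eqref{eq:debruijn}. Inserting \eqref{eq:s1}--\eqref{eq:s3} into
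\[
0\leq\sum_j\bigl\Vert\xi\sqrt a\,X_j+\zeta\sqrt b\,Y_j-Z_j\bigr\Vert_\Omega^2
\]
proves \eqref{eq:stam}. For $\sigma=\one$ and $\xi=1$, it reads $D_\rho'(a)\leq D_\rho'(s)$ for $0<a<s\leq1$.
\end{proof}

We now integrate \eqref{eq:stam} along a path that starts where the second input is absent.

\begin{lemma}[Reduction to one input]\label{lem:path}
Let $\nu>0$ and suppose that $D_\rho\leq\nu g$ on $[0,1)$. Then, for $0<\kappa\leq\lambda<1$,
\[
D(\rho\boxplus_\lambda\sigma)\leq\kappa D(\rho)+(1-\kappa)D(\sigma)+\nu\,\kl(\kappa\Vert\lambda).
\]
\end{lemma}

\begin{proof}
By continuity in $\kappa$ we may assume that $\eta\doteq\lambda-\kappa>0$.

\emph{Step 1: the path.} Let $r_0\doteq\eta/(1-\kappa)\in(0,1)$. For $r\in[r_0,1]$ put
\[
m\doteq\frac{\kappa r+\eta}{\lambda},\qquad t\doteq\frac{(1-\kappa)r-\eta}{1-\lambda},\qquad\text{so that}\quad\lambda m+(1-\lambda)t=r .
\]
As $r$ runs over $[r_0,1]$, $t$ increases from $0$ to $1$, and $m$ increases from $m_0\doteq r_0/\lambda$ to $1$. With $\beta\doteq\eta^2/(\kappa^2(1-\lambda))$, define the following functions of $m$:
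\[
Q\doteq m^2-\beta(1-m)^2,\qquad s\doteq\frac Qm,\qquad y\doteq\beta\,\frac{1-m}m .
\]
Since $m_0/(1-m_0)=\eta/(\kappa(1-\lambda))$, their initial values are
\begin{equation}\label{eq:initial}
Q(m_0)=\lambda m_0^2,\qquad s(m_0)=r_0,\qquad y(m_0)=\eta/\kappa .
\end{equation}
Let a dot denote $\dd/\dd m$. Direct computation gives
\begin{equation}\label{eq:ids}
\dot Q=2m(1+y),\qquad\dot s=1-\beta+\frac\beta{m^2}\geq1,\qquad
\frac{\dot Q^2}{4Q}=1-\beta+\frac\beta Q=\dot s+\frac{y^2}Q .
\end{equation}
In particular $s$ increases from $r_0$ to $1$, and $Q=ms$ is positive and increasing. Finally, set
\[
a\doteq\lambda Q/r,\qquad b\doteq(1-\lambda)t^2/r .
\]
The point $(a,b)$ moves from $(r_0,0)$ to $(\lambda,1-\lambda)$, and $a/s+b/t=1$ for $r>r_0$.

\emph{Step 2: integration.} For $a,b,m,s,t$ let a prime denote $\dd/\dd r$. Apply Lemma \ref{lem:stam} with $\xi=(ra)'/(2a)$ and $\zeta=(rb)'/(2b)$. Then $(2\xi-1)a=ra'$ and $(2\zeta-1)b=rb'$. Using $\lambda m'=\kappa$ and $(1-\lambda)t'=1-\kappa$, we obtain
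\[
\frac{\dd}{\dd r}\D(a,b)\leq\frac{((ra)')^2}{4ra}D_\rho'(s)+\frac{((rb)')^2}{4rb}D_\sigma'(t)
=\kappa\,w\,D_\rho'(s)\,s'+(1-\kappa)D_\sigma'(t)\,t',
\]
where $w\doteq\dot Q^2/(4Q\dot s)$. Regard $w$ as a function of $s\in[r_0,1]$, and define
\[
V\doteq1-\kappa\quad\text{on }[0,r_0),\qquad V\doteq\kappa(w-1)\quad\text{on }[r_0,1].
\]
Integrating over $[r_0,1]$ and using $\D(r_0,0)=D_\rho(r_0)$ gives
\begin{equation}\label{eq:integrated}
D(\rho\boxplus_\lambda\sigma)\leq\kappa D(\rho)+(1-\kappa)D(\sigma)+\int_0^1V(s)D_\rho'(s)\,\dd s .
\end{equation}

\emph{Step 3: $V$ is nonincreasing.} By \eqref{eq:ids},
\[
w-1=\frac{y^2}{Q\dot s}=\beta^2\,\frac{1-m}Q\left(\frac{m^2}{1-m}+\beta(1+m)\right)^{-1},
\]
which decreases to $0$ as $m$ increases to $1$. At $m_0$, \eqref{eq:initial} and \eqref{eq:ids} give $\dot Q=2r_0/\kappa$ and $Q\dot s=s(\dot Q-s)=r_0^2(2-\kappa)/\kappa$. There $\kappa w=1/(2-\kappa)\leq1$, so $V(r_0)\leq1-\kappa$.

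Thus, for $0<v<1-\kappa$, the set $\{V>v\}$ is an interval with endpoints $0$ and some $s_v<1$. By Fubini's theorem and the hypothesis,
\begin{equation}\label{eq:layer}
\int_0^1VD_\rho'\,\dd s=\int_0^{1-\kappa}D_\rho(s_v)\,\dd v\leq\nu\int_0^{1-\kappa}g(s_v)\,\dd v=\nu\int_0^1Vg'\,\dd s .
\end{equation}

\emph{Step 4: the last integral.} We have
\[
g'(s)=\frac s{1-s}=\frac Q{m(1-m)(1+y)},\qquad\dot y=-\frac y{m(1-m)} .
\]
Therefore
\begin{align*}
\int_0^1Vg'\,\dd s&=(1-\kappa)g(r_0)+\kappa\int_{m_0}^1\frac{y^2\,\dd m}{m(1-m)(1+y)}
=(1-\kappa)g(r_0)+\kappa\int_0^{\eta/\kappa}\frac{y\,\dd y}{1+y}\\
&=-\eta-(1-\kappa)\ln\frac{1-\lambda}{1-\kappa}+\eta-\kappa\ln\frac\lambda\kappa=\kl(\kappa\Vert\lambda).
\end{align*}
With \eqref{eq:integrated} and \eqref{eq:layer}, this proves the lemma.
\end{proof}

\subsection{Dissipation of even states}

It remains to verify the hypothesis of Lemma \ref{lem:path}. The standard decay estimate $D_\rho(s)\leq sD(\rho)$ (see \cite{CM}) is not enough, because $g(s)\sim s^2/2$ at the origin. The extra power of $s$ comes from the following inequality for odd elements, which is in the spirit of \cite{Be,Ch}.

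\begin{lemma}[Schwarz inequality for odd elements]\label{lem:odd}
Let $Y\in\Q$ be odd, let $0<s\leq1/3$, and put $Z\doteq P_sY$. Then
\[
P_s(Y^*Y)\geq\frac{(1+s)Z^*Z+(1-s)ZZ^*}{2s}.
\]
\end{lemma}

\begin{proof}
Define linear maps by $\nabla_JR_K\doteq R_J^*R_K$ if $J\subset K$, and $\nabla_JR_K\doteq0$ otherwise. Let $M_l\doteq\sum_{|J|=l}|\nabla_JZ|^2\geq0$, so that $M_0=Z^*Z$. Writing $Z=\sum_Kz_KR_K$ and summing over $J\subset I\cap K$, we get
\[
F(u)\doteq\sum_{l\geq0}u^lM_l=\sum_{I,K}\overline{z_I}\,z_K\,(1+u)^{|I\cap K|}R_I^*R_K .
\]
Only odd $|I|$ and $|K|$ occur, so \eqref{eq:comm} gives $F(-2)=-ZZ^*$. The monomial $R_I^*R_K$ has degree $|I|+|K|-2|I\cap K|$, so $F(u)=P_s(Y^*Y)$ for $u\doteq1/s-1$. Since this $u$ is at least $2$,
\[
Z^*Z+ZZ^*=-\sum_{l\geq1}(-2)^lM_l\leq\frac2u\sum_{l\geq1}u^lM_l=\frac2u\bigl(P_s(Y^*Y)-Z^*Z\bigr).
\]
Rearranging proves the claim.
\end{proof}

\begin{lemma}[Strong noise]\label{lem:small}
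For $0\leq s\leq1/3$, one has $D_\rho(s)\leq n\,\phi(s)$ and $D_\rho(s)\leq s^2D(\rho)$.
\end{lemma}

\begin{proof}
We use the usual resolvent decomposition of the Fisher information. For $t\in[-1,1]$ put
\begin{align*}
q_{\rho,t}(Y)&\doteq\tfrac{1+t}2\tr(\rho Y^*Y)+\tfrac{1-t}2\tr(\rho YY^*),\\
\J_t(\rho)&\doteq\tfrac12\sum_j\max_{Y\text{ odd}}\bigl\{2\operatorname{Re}\tr\bigl((\nabla_j\rho)^*Y\bigr)-q_{\rho,t}(Y)\bigr\}.
\end{align*}
Since $\rho$ is even, the element $\nabla_j\rho$ is odd, and even and odd elements are orthogonal for $q_{\rho,t}$. The maximum is therefore unchanged if $Y$ ranges over all of $\Q$.

Work in an eigenbasis of $\rho$, with eigenvalues $r_k$. Define
\[
x_{kl}\doteq\frac{r_k-r_l}{r_k+r_l}\in(-1,1),\qquad\mu\doteq2^{-n-2}\sum_{j,k,l}|(R_j)_{kl}|^2(r_k+r_l)\,\delta_{x_{kl}} .
\]
The measure $\mu$ has total mass $n$, because each $R_j$ is unitary. Moreover,
\[
(\nabla_j\rho)_{kl}=\tfrac12(r_l-r_k)(R_j)_{kl},\qquad q_{\rho,t}(Y)=2^{-n-1}\sum_{k,l}(r_k+r_l)(1-tx_{kl})|Y_{kl}|^2 .
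\]
Computing entry by entry, we find
\begin{equation}\label{eq:spectral}
\J_t(\rho)=\int\frac{x^2}{1-tx}\,\dd\mu(x),\qquad\J(\rho)=\int x\artanh x\,\dd\mu(x)=\frac12\int_{-1}^1\J_t(\rho)\,\dd t .
\end{equation}

Let $0<s\leq1/3$, let $Y$ be odd, and put $W\doteq s^{-3/2}P_sY$. Lemma \ref{lem:odd}, applied to $Y$ and to $Y^*$, and \eqref{eq:mehler} give
\[
q_{P_s\rho,t}(Y)\geq s^{-1}q_{\rho,st}(P_sY)=s^2q_{\rho,st}(W),\qquad
\tr\bigl((\nabla_jP_s\rho)^*Y\bigr)=s^2\tr\bigl((\nabla_j\rho)^*W\bigr).
\]
Hence $\J_t(P_s\rho)\leq s^2\J_{st}(\rho)$. Integrating in $t$ and using \eqref{eq:spectral}, we obtain
\[
\J(P_s\rho)\leq\int sx\artanh(sx)\,\dd\mu(x)\leq\min\bigl\{ns\artanh s,\;s^2\J(\rho)\bigr\}.
\]
By \eqref{eq:debruijn}, the first bound integrates to $D_\rho(s)\leq n\phi(s)$. The second, applied to $P_r\rho$, gives
\[
D_\rho(s)=\int_0^1\J(P_sP_r\rho)\frac{\dd r}r\leq s^2\int_0^1\J(P_r\rho)\frac{\dd r}r=s^2D(\rho).\qedhere
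\]
\end{proof}

The first bound is a special case of the minimum output entropy problem considered by Bravyi \cite{Br}. For $s>1/3$ we only need a rough estimate at one point. We obtain it from a two--copy bound on the purity, similar to those used for bosons in \cite{GLMSY}.

\begin{lemma}[An intermediate point]\label{lem:mid}
$D_\rho(0.49)\leq0.16\,n$.
\end{lemma}

\begin{proof}
For $s\in[0,1]$, let $G\doteq\prod_{j=1}^{2n}(\one+sR_j^AR_j^B)$. Each factor is $\sqrt{1+s^2}$ times a unitary, and \eqref{eq:comm} gives $G=\sum_Is^{|I|}(R_I^*)^AR_I^B$. Hence
\begin{equation}\label{eq:purity}
\tr\bigl((P_s\rho)^2\bigr)=\sum_Is^{|I|}|\tr(\rho R_I)|^2=\tr(\rho^A\rho^BG)\leq(1+s^2)^n .
\end{equation}
Since $\rho$ is even, \eqref{eq:comm} also gives
\[
P_s\rho=\sum_Ip^{|I|}(1-p)^{2n-|I|}R_I\rho R_I^*,\qquad p=\frac{1-\sqrt s}2 .
\]
The densities $\omega\doteq P_{0.49}\rho$ and $\tilde\omega\doteq P_{0.36}\rho$ correspond to $p=0.15$ and $p=0.2$. So \eqref{eq:mixture} gives $S(\omega\Vert\tilde\omega)\leq2n\,\kl(0.15\Vert0.2)$.

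The inequality $S(\omega\Vert\tilde\omega^2/\tr\tilde\omega^2)\geq0$ can be rewritten as $D(\omega)\leq\ln\tr\tilde\omega^2+2S(\omega\Vert\tilde\omega)$. With \eqref{eq:purity} we conclude that
\[
D(\omega)/n\leq\ln(1.1296)+4\,\kl(0.15\Vert0.2)<0.122+4\cdot0.0084<0.16 .\qedhere
\]
\end{proof}

\begin{lemma}[Entropy along the semigroup]\label{lem:profile}
For all $s\in[0,1)$,
\[
D_\rho(s)\leq\min\{n,2D(\rho)\}\,g(s).
\]
\end{lemma}

\begin{proof}
Comparing power series gives $s^2/2\leq\phi(s)\leq g(s)$, so Lemma \ref{lem:small} covers $s\leq1/3$.

For larger $s$ we use the convexity of $D_\rho$ (Lemma \ref{lem:stam}). The convex function $g$ lies above its tangents at $2/5$ and $1/2$, which are
\[
\ell_1(s)\doteq\tfrac23(s-1)+\ln\tfrac53,\qquad\ell_2(s)\doteq s-1+\ln2 .
\]
On $[1/3,1]$, convexity and $D_\rho(1/3)\leq D(\rho)/9$ give
\[
D_\rho(s)\leq2D(\rho)\bigl(\tfrac23(s-1)+\tfrac12\bigr)\leq2D(\rho)\,\ell_1(s)\leq2D(\rho)\,g(s),
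\]
because $\ln\frac53>0.51$.

For the bound by $ng$ it is enough to compare endpoint values. We have
\[
\phi(1/3)=\tfrac23\ln\tfrac43+\tfrac13\ln\tfrac23<0.06<\ell_1(1/3),\qquad
0.16<\ell_1(0.49)<\ell_2(0.49),\qquad\ell_2(1)=\ln2 .
\]
By Lemmata \ref{lem:small} and \ref{lem:mid} and the bound $D(\rho)\leq n\ln2$, it follows that $D_\rho\leq n\ell_1$ on $[1/3,0.49]$ and $D_\rho\leq n\ell_2$ on $[0.49,1]$.
\end{proof}

\appendix
\section{Relative Entropy and the Kubo--Mori Inner Product}\label{app}

\subsection*{Relative entropy}

For faithful densities let $S(\omega\Vert\tilde\omega)\doteq\tr(\omega(\ln\omega-\ln\tilde\omega))$. This quantity is nonnegative and does not increase under completely positive trace--preserving maps \cite{Lin}. Apply this to the channel that prepares the density $\omega_i$ from the classical input $i$. For strictly positive probability vectors $p,q$ one gets
\begin{equation}\label{eq:mixture}
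S\Bigl(\sum_ip_i\omega_i\Bigm\Vert\sum_iq_i\omega_i\Bigr)\leq\sum_ip_i\ln\frac{p_i}{q_i}.
\end{equation}

\subsection*{The Kubo--Mori inner product}

A faithful density $\Omega$ in a matrix algebra defines the inner product
\[
\langle X,Y\rangle_\Omega\doteq\int_0^1\tr\bigl((\Omega^uX\Omega^{1-u})^*Y\bigr)\,\dd u .
\]
Integrating the derivative of $u\mapsto\Omega^uR\,\Omega^{1-u}$ shows that, for all $R$ and $W$,
\begin{equation}\label{eq:duhamel}
\langle[R,\ln\Omega],W\rangle_\Omega=\tr\bigl([R,\Omega]^*W\bigr).
\end{equation}

Lieb's concavity theorem \cite{Li} states that $\Omega\mapsto\tr(\Omega^{1-u}Z^*\Omega^uZ)$ is concave on positive matrices, for every $Z$ and $u\in[0,1]$. Let $\mathcal B$ be a unital $^*$--subalgebra, and let $E$ be the projection onto $\mathcal B$ that is orthogonal for the trace inner product. Then $E\Omega$ is the Haar average of $U\Omega U^*$ over the unitaries $U$ that commute with $\mathcal B$. For $Z\in\mathcal B$ one has $\Vert Z\Vert_{U\Omega U^*}=\Vert Z\Vert_\Omega$, so concavity gives
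\begin{equation}\label{eq:lieb}
\Vert Z\Vert_\Omega^2\leq\Vert Z\Vert_{E\Omega}^2,\qquad Z\in\mathcal B .
\end{equation}

\end{document}
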